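# Exact removal of impulsive noise by nonlinear L¹ data fitting for the periodic Schrödinger equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known error bounds for L¹ data fitting in ill-posed problems grow with the measure of the set on which the data is corrupted. We show that the error can vanish altogether. The problem considered is the identification of a potential, subject to a fixed pointwise bound, from one solution of the Schrödinger equation on the torus of dimension $d\le3$ with a smooth, nowhere vanishing initial state. If the data is altered arbitrarily on any space-time set of measure below a positive threshold, the true potential is the unique minimizer of the L¹ misfit. No smoothness of the potential is needed for $d\le 2$, and a Sobolev bound of any positive order suffices for $d=3$. The same holds with high probability if any fraction $r<1$ of the cells of a sufficiently fine grid carries independent symmetric noise. For potentials in $H^2$, exactness persists under a small L² penalty. We also obtain optimal rates under additional noise and local uniqueness of the potential in the optimality system, and we show that the elliptic and parabolic analogues have no such threshold. For $d=2,3$, the proofs use a recent lossless Strichartz estimate.

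## 1. Introduction

This paper studies the minimizers of

$$(\mathcal P)\qquad \min_{u\in U}\Big\{\mathcal J_\alpha(u)\equiv\|S(u)-y^\delta\|_{L^1}+\frac\alpha2\|u\|_{L^2}^2\Big\},\qquad\alpha\ge0,$$

where $S$ maps a coefficient of a partial differential equation to its solution, and $y^\delta\in L^1$ is a measurement of $S(u^\dagger)$ containing outliers. We ask whether the minimizer can be *equal* to $u^\dagger$ although a positive fraction of the data is wrong and the locations of the errors are unknown.

Clason and Jin [8] analyzed $(\mathcal P)$ for nonlinear $S$. Under a source condition, they proved that noise-free data yields $u^\dagger$ for all small $\alpha>0$, a nonlinear form of exact penalization [5]. For noisy data, their bound depends on the L¹ norm of the noise. Their computed reconstructions of an elliptic potential are far more accurate than this bound suggests, and remain useful when 90% of the data is corrupted. Hohage and Werner [10] obtained much better estimates in terms of the measure of the corrupted set, which were extended to exponentially ill-posed problems in [12]. These estimates vanish only if the noise is carried by a null set.

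Exact correction of errors on sets of positive measure is known in other settings. Examples are band-limited functions [9], linear codes [7, 15], and finite-dimensional phase retrieval with random measurements [11]. A classical sufficient condition is that the L¹ and L² norms be equivalent on differences of signals, as they are for suitable lacunary series [13]. We know of no such result for an ill-posed coefficient problem with infinitely many unknowns. Indeed, it is false for the elliptic equation used in [8] and for its parabolic version (Section 5).

We show that it is true for the Schrödinger evolution generated by the same operator $-\Delta+u$. Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$ with $d\in\{1,2,3\}$, fix $T,M>0$, and set

$$Q=(0,T)\times\Omega,\qquad U=\{u\in L^\infty(\Omega;\mathbb R):|u|\le M\}.$$

Our model problem is the map $S:U\to L^1(Q;\mathbb C)$, $u\mapsto y$, where

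$$i\partial_ty+\Delta y=uy,\qquad y(0)=y_0. \tag{1.1}$$

We assume throughout:

**(A1)** The initial state $y_0\in C^\infty(\Omega)$ has no zeros, e.g., $y_0\equiv1$.

**(A2)** The true potential $u^\dagger$ lies in $U_*$. Here $U_*=U$ if $d\le2$. If $d=3$, then $U_*=\{u\in U:\|u\|_{H^{s_0}}\le R\}$ for arbitrary fixed $s_0\in(0,1]$ and $R>0$.

Thus discontinuous potentials are allowed in all three dimensions. Our central estimate (Theorem 2.5) is

$$\|S(u)-S(u^\dagger)\|_{L^1(Q)}\asymp\|S(u)-S(u^\dagger)\|_{L^2(Q)}\asymp\|u-u^\dagger\|_{H^{-2}}\qquad\text{for all }u\in U.$$

The problem therefore loses two derivatives, like the elliptic one, but differences of solutions cannot concentrate on small sets. We deduce that $u^\dagger$ is the unique minimizer of $(\mathcal P)$ in two situations:

- the data is changed arbitrarily on any set of measure at most some $\eta>0$ (Theorem 3.2);
- with high probability, any fraction $r<1$ of the cells of a fine grid carries random noise of the kind used in [8] (Theorem 3.5).

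Both statements hold for $\alpha=0$, and for small $\alpha>0$ if $u^\dagger\in H^2$. In the first, the corrupted set may be a thin cylinder $(0,T)\times\omega$. The sensors in $\omega$ then never report a correct value, and the potential in $\omega$ is still recovered exactly.

Lipschitz stability for a Schrödinger potential from one boundary measurement, with a nonvanishing initial state, goes back to Baudouin and Puel [2]. Burq and Zhu [6] related the integrability of free waves to the observability of the *state* from measurable sets when the potential is known. Here the potential is unknown, and a difference of two solutions is not a wave. Our main step splits it into a slowly varying part, which may concentrate, and a dispersive part of the same size, which cannot.

*Remark 1.1.* The threshold $\eta$ comes from a compactness argument, and we do not give its value. For $d=2,3$ we rely on Theorem 2.1 below, taken from the recent preprint [17]. For $d=1$ only classical results are used. By even reflection, the results carry over to the cube $(0,\pi)^d$ with homogeneous Neumann conditions, if the smoothness assumptions are imposed on the reflected functions.

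Section 2 proves the central estimate, and Section 3 derives exact recovery and convergence rates. Section 4 treats the optimality system, and Section 5 contains the negative results. A bilinear estimate and a concentration estimate are proved in two appendices.

## 2. Stability theory

Unless stated otherwise, constants depend only on $d,T,M,y_0$ and, if $d=3$, on $s_0,R$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, set $\|f\|_{H^s}=\|(1-\Delta)^{s/2}f\|$, and abbreviate $C^\gamma=C^\gamma([0,T];L^2(\Omega))$.

For $u\in U$, the operator $H_u=-\Delta+u$ is self-adjoint with domain $H^2$, and its graph norm is equivalent to the $H^2$ norm uniformly in $u$. Hence $y=S(u)=e^{-itH_u}y_0$ satisfies

$$\|y(t)\|_{H^2}+\|\partial_ty(t)\|\le C,\qquad\|y(t)-y(t')\|_{L^\infty}\le C|t-t'|^{1/8}. \tag{2.1}$$

The second bound follows from the first by interpolation and $H^{7/4}\subset L^\infty$.

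By (2.1), $S(U)$ is relatively compact in $C([0,T];L^2)$. Passing to the limit in (1.1) shows that $S$ maps weakly convergent sequences in $U$ to strongly convergent ones. Since $U$ is weakly compact in $L^2$, problem $(\mathcal P)$ has a minimizer for every $\alpha\ge0$.

We use the following lossless Strichartz estimate. It is due to Zygmund [16] for $d=1$ and is proved in [17] for $d\ge2$; see also [18].

**Theorem 2.1** ([16, 17]). *For $q_0=2+2/d$, every bounded interval $I$ and all $f\in L^2(\Omega)$,*
$$\|e^{it\Delta}f\|_{L^{q_0}(I\times\Omega)}\le C_I\|f\|.$$

### 2.1. Structure of differences of solutions

The next estimate allows us to treat rough potentials, because its right-hand side contains no derivative of $g$. It is proved in Appendix A.

**Lemma 2.2.** *There is $\gamma\in(0,\frac18]$ such that, for all $v\in U_*$, $g\in W^{1,\infty}(\Omega)$ and intervals $I\subset[0,T]$,*
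$$\Big\|\int_Ie^{-it\Delta}\big(\nabla g\cdot\nabla S(v)(t)\big)\,dt\Big\|\le C|I|^\gamma\|g\|.$$

We fix this $\gamma$. For $u\in U$ and $v\in U_*$ we use the notation

$$h=u-v,\qquad g=(1-\Delta)^{-1}h,\qquad y=S(v),\qquad z=S(u)-S(v).$$

Then $\|g\|=\|h\|_{H^{-2}}$, and $g\in H^2\cap W^{1,\infty}$ because $h$ is bounded. Moreover,

$$(i\partial_t+\Delta-u)z=hy,\qquad z(0)=0. \tag{2.2}$$

**Proposition 2.3.** *We have $z=-gy+w$, where $w(t)=e^{it\Delta}a(t)$ and*
$$a(0)=gy_0,\qquad\|a\|_{C^\gamma}\le C\|g\|.$$

*Proof.* Set $w=z+gy$ and $a(t)=e^{-it\Delta}w(t)$. Since $\Delta g=g-h$,
$$(i\partial_t+\Delta)(gy)=(1+v)gy-hy+2\nabla g\cdot\nabla y.$$
Adding (2.2) cancels the term $hy$ and gives
$$(i\partial_t+\Delta)w=uw+(1-h)gy+2\nabla g\cdot\nabla y.$$
Duhamel's formula, $|h|\le2M$, (2.1) and Lemma 2.2 yield, for $t'<t$,
$$\|a(t)-a(t')\|\le M\int_{t'}^t\|a(\tau)\|\,d\tau+C|t-t'|^\gamma\|g\|.$$
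Taking $t'=0$ and applying Gronwall's inequality gives $\sup_t\|a(t)\|\le C\|g\|$. Inserting this bound gives the Hölder estimate. □

**Lemma 2.4.** *There is $q>2$ such that $\|e^{it\Delta}a(t)\|_{L^q(Q)}\le C\|a\|_{C^\gamma}$ for all $a\in C^\gamma$.*

*Proof.* Let $\|a\|_{C^\gamma}=1$. Divide $[0,T]$ into $2^j$ equal intervals, and let $a_j$ be the step function taking the values of $a$ at their left endpoints. Then $\sup_t\|a_{j+1}(t)-a_j(t)\|\le C2^{-j\gamma}$.

Put $w_j=e^{it\Delta}(a_{j+1}-a_j)$. Unitarity, and Theorem 2.1 on each subinterval, give
$$\|w_j\|_{L^2(Q)}\le C2^{-j\gamma},\qquad\|w_j\|_{L^{q_0}(Q)}\le C2^{-j\gamma+j/q_0}.$$
For $1/q=(1-\gamma)/2+\gamma/q_0$, we obtain $\|w_j\|_{L^q}\le C2^{-j\gamma(1-1/q_0)}$, which is summable. The remaining term $e^{it\Delta}a(0)$ is bounded by Theorem 2.1. □

### 2.2. A two-sided estimate

**Theorem 2.5.** *There are $c_0,C_0>0$ such that, for all $u\in U$ and $v\in U_*$,*
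$$\|S(u)-S(v)\|_{L^1(Q)}\ge c_0\|u-v\|_{H^{-2}},\qquad\|S(u)-S(v)\|_{L^2(Q)}\le C_0\|u-v\|_{H^{-2}}.$$

*Proof.* The upper bound follows from Proposition 2.3 and (2.1). For the lower bound we use a compactness–uniqueness argument in the manner of [1].

Suppose that it fails along a sequence $u_n\ne v_n$, and divide the corresponding $h_n,g_n,z_n,w_n,a_n$ by $\|u_n-v_n\|_{H^{-2}}$. Equation (2.2) and the decomposition in Proposition 2.3 remain valid, and
$$\|g_n\|=1,\qquad\|a_n\|_{C^\gamma}+\|w_n\|_{L^q(Q)}\le C,\qquad\varepsilon_n:=\|z_n\|_{L^1(Q)}\to0.$$

*Step 1: $(g_n)$ is relatively compact in $L^2$.* Let $0<\tau\le\ell\le T/2$ and $Q_\ell=(0,\ell)\times\Omega$. From $w_n=z_n+g_ny_n$ and (2.1),
$$\|w_n(\cdot+\tau)-w_n\|_{L^1(Q_\ell)}\le2\varepsilon_n+C\tau^\gamma.$$
Interpolation with the $L^q$ bound gives, for some $\theta=\theta(q)\in(0,1)$,
$$\|w_n(\cdot+\tau)-w_n\|_{L^2(Q_\ell)}\le C(\varepsilon_n+\tau^\gamma)^\theta.$$
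For $0<t<\ell$, the function
$$e^{-it\Delta}\big(w_n(t+\tau)-w_n(t)\big)=e^{i\tau\Delta}a_n(t+\tau)-a_n(t)$$
differs from $(e^{i\tau\Delta}-1)a_n(0)$ by at most $C\ell^\gamma$ in $L^2(\Omega)$. Hence
$$\|(e^{i\tau\Delta}-1)a_n(0)\|\le C\ell^{-1/2}(\varepsilon_n+\tau^\gamma)^\theta+C\ell^\gamma.$$

The operator $K_\tau=\tau^{-1}\int_0^\tau e^{i\tau'\Delta}d\tau'$ is compact, since its Fourier symbol tends to zero at infinity. Averaging the last inequality yields
$$\limsup_{n\to\infty}\|K_\tau a_n(0)-a_n(0)\|\le C\ell^{-1/2}\tau^{\gamma\theta}+C\ell^\gamma.$$
The right-hand side becomes arbitrarily small if we choose first $\ell$ and then $\tau$. Thus the sequence $a_n(0)=g_ny_0$ is totally bounded, and by (A1) so is $(g_n)$. Along a subsequence, $h_n\to h$ in $H^{-2}$ with $\|h\|_{H^{-2}}=1$.

*Step 2: $h=0$.* By (2.1), we may assume that $y_n\to y$ in $C([0,T];L^2)$. Then $y_n(t)\rightharpoonup y(t)$ in $H^2$ for each $t$, the limit $y$ is weakly continuous in $H^2$, and $y(0)=y_0$.

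For $\chi\in C_c^\infty(0,T)$ and $\varphi\in C^\infty(\Omega)$, equation (2.2) gives
$$\int_0^T\chi(t)\langle h_n,y_n(t)\varphi\rangle\,dt=\int_Qz_n\big(-i\chi'\varphi+\chi\Delta\varphi-u_n\chi\varphi\big)\to0,$$
where the bracket is the bilinear pairing of $H^{-2}$ and $H^2$. By dominated convergence, the continuous function $t\mapsto\langle h,y(t)\varphi\rangle$ vanishes. At $t=0$ we get $\langle h,y_0\varphi\rangle=0$ for all $\varphi$. By (A1), $h=0$, a contradiction. □

## 3. Exact recovery and convergence rates

For both noise models we shall verify the growth condition

$$(\mathrm G)\qquad\|S(u)-y^\delta\|_{L^1}-\|S(u^\dagger)-y^\delta\|_{L^1}\ge\mu\|u-u^\dagger\|_{H^{-2}}-2\delta\qquad\text{for all }u\in U,$$

where $\mu>0$ and $\delta$ measures only the non-impulsive part of the noise. This is a condition of the type used in [10, Assumption 2], but with no contribution from the outliers. Its consequences follow by standard arguments. From now on, the notation of Section 2.1 is used with $v=u^\dagger$.

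**Proposition 3.1.** *Let (G) hold, and let $u$ be any minimizer of $(\mathcal P)$.*

*(i) Suppose that*
$$\alpha=0,\qquad\text{or}\qquad u^\dagger\in H^2\ \text{ and }\ \alpha\|u^\dagger\|_{H^2}\le\mu/4. \tag{3.1}$$
*Then $\|u-u^\dagger\|_{H^{-2}}\le8\delta/\mu$ and $\alpha\|u-u^\dagger\|^2\le4\delta$. In particular, $u=u^\dagger$ if $\delta=0$.*

*(ii) If $u^\dagger\in H^s$ with $0<s<2$, $\delta>0$ and $\alpha=\delta^{(2-s)/(2+s)}$, then*
$$\|u-u^\dagger\|\le C\delta^{s/(s+2)},$$
*where $C$ depends on $\mu$, $s$ and $\|u^\dagger\|_{H^s}$.*

*Proof.* The inequality $\mathcal J_\alpha(u)\le\mathcal J_\alpha(u^\dagger)$ and (G) imply
$$\frac\mu2\|h\|_{H^{-2}}+\frac\alpha2\|h\|^2\le2\delta+\alpha|\langle u^\dagger,h\rangle|. \tag{3.2}$$
Under (3.1), the last term is at most $\frac\mu4\|h\|_{H^{-2}}$. This proves (i).

For (ii), interpolation and Young's inequality give
$$\begin{aligned}\alpha|\langle u^\dagger,h\rangle|&\le\alpha\|u^\dagger\|_{H^s}\|h\|_{H^{-2}}^{s/2}\|h\|^{1-s/2}\\&\le\frac\mu4\|h\|_{H^{-2}}+\frac\alpha4\|h\|^2+C\alpha^{(2+s)/(2-s)}.\end{aligned}$$
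Hence $\alpha\|h\|^2\le C\delta$, which is the claim. □

### 3.1. Arbitrary outliers

**Theorem 3.2** (exact recovery). *There are $\eta,\mu>0$, depending only on $d,T,M,y_0$ and, if $d=3$, on $s_0,R$, with the following property. Let $u^\dagger\in U_*$, let $E\subset Q$ be measurable with $|E|\le\eta$, and let $y^\delta\in L^1(Q)$ satisfy*
$$\|y^\delta-S(u^\dagger)\|_{L^1(Q\setminus E)}\le\delta.$$
*Then (G) holds. In particular, if $y^\delta=S(u^\dagger)$ outside $E$ and (3.1) holds, then $u^\dagger$ is the unique minimizer of $(\mathcal P)$, whatever the values of $y^\delta$ on $E$.*

*Proof.* Let $\xi=y^\delta-S(u^\dagger)$ and $\eta=(c_0/(4C_0))^2$. We have $|z-\xi|-|\xi|\ge-|z|$ on $E$, and $|z-\xi|-|\xi|\ge|z|-2|\xi|$ on $Q\setminus E$. The Cauchy–Schwarz inequality and Theorem 2.5 give
$$\|z-\xi\|_{L^1}-\|\xi\|_{L^1}\ge\|z\|_{L^1}-2\eta^{1/2}\|z\|_{L^2(Q)}-2\delta\ge\frac{c_0}2\|h\|_{H^{-2}}-2\delta.$$
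This is (G) with $\mu=c_0/2$, and Proposition 3.1 applies. □

*Remark 3.3.* The condition $u^\dagger\in H^2$ is necessary for exactness when $\alpha>0$ and $\|u^\dagger\|_{L^\infty}<M$, even for noise-free data. Indeed, suppose that $u^\dagger$ is a minimizer. Comparing it with $u^\dagger\pm\varepsilon h$ and using Theorem 2.5 gives $\alpha|\langle u^\dagger,h\rangle|\le C\|h\|_{H^{-2}}$ for all bounded $h$, so $u^\dagger\in H^2$.

The rate $\delta^{s/(s+2)}$ is optimal on balls of $H^s$, even without outliers. The potentials $0$ and $cN^{-s}\cos(Nx_1)$ have $L^2$ distance of order $N^{-s}$, while their data differ by $O(N^{-s-2})$ in $L^1$.

### 3.2. Dense random noise

Divide each of the $d+1$ sides of $Q$ into $n$ equal parts. This gives $n$ time layers of $n^d$ cells each. We call a random function on $Q$ *layered* if it is constant on each cell and its restrictions to the time layers are independent.

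Let $W$ be the space of functions $F(t)=b(t)+e^{it\Delta}a(t)$ with $a,b\in C^\gamma$. Its norm is the infimum of $\|a\|_{C^\gamma}+\|b\|_{C^\gamma}$ over all such representations. The following lemma is proved in Appendix B.

**Lemma 3.4.** *For every $\varepsilon>0$ there are $c,n_0>0$ with the following property. If $n\ge n_0$ and $\zeta$ is layered with $|\zeta|\le1$ and $\mathbb E\zeta=0$, then with probability at least $1-e^{-cn}$,*
$$\Big|\int_Q\zeta F\overline G\Big|\le\varepsilon\|F\|_W\|G\|_W\qquad\text{for all }F,G\in W.$$

Write $\operatorname{sgn}\xi=\xi/|\xi|$, with $\operatorname{sgn}0=0$.

**Theorem 3.5** (exact recovery under dense noise). *For every $r\in[0,1)$ there are $\mu,c,n_0>0$ with the following property. Let $n\ge n_0$, and let $\xi$ be layered with*
$$\mathbb P(\xi\ne0)\le r,\qquad\mathbb E\operatorname{sgn}\xi=0\qquad\text{on each cell}.$$
*Then, with probability at least $1-e^{-cn}$, (G) holds for all $u^\dagger\in U_*$ and all $y^\delta$ with $\|y^\delta-S(u^\dagger)-\xi\|_{L^1}\le\delta$. On this event, if $y^\delta=S(u^\dagger)+\xi$ and (3.1) holds, then $u^\dagger$ is the unique minimizer of $(\mathcal P)$.*

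No moments of $\xi$ are required. The theorem covers independent symmetric outliers in each cell, as in [8], and also the corruption of whole time layers.

*Proof.* Let $Q_0=\{\xi=0\}$. Apply Lemma 3.4 to $\mathbf 1_{Q_0}-\mathbb E\mathbf 1_{Q_0}$ and to $\operatorname{sgn}\xi$, with $\varepsilon=\varepsilon(r)$ chosen below. We work on the intersection of the two events. By convexity of the modulus,
$$\|z-\xi\|_{L^1}-\|\xi\|_{L^1}\ge\int_{Q_0}|z|-\Big|\int_Q\overline z\operatorname{sgn}\xi\Big|. \tag{3.3}$$
We show that the right-hand side is at least $\mu\|g\|$. By homogeneity, we may rescale $z,g,w$ so that $\|g\|=1$.

For $L\ge1$, set
$$\Sigma=(0,T)\times\{|g|>L\},\qquad z_L=-g\mathbf 1_{\{|g|\le L\}}y+w.$$
Then $|\Sigma|\le TL^{-2}$, and $z_L$ equals $z$ outside $\Sigma$ and $w$ on $\Sigma$. Proposition 2.3, Lemma 2.4 and (2.1) give
$$\|z\|_W+\|z_L\|_W\le C_1,\qquad\|z_L\|_{L^q}\le CL,$$
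$$\|z-z_L\|_{L^1}\le CL^{-1},\qquad\int_\Sigma|z_L|^2\le CL^{-2(1-2/q)},$$
with constants independent of $L$. Since $\|z\|_{L^1}\ge c_0$, there is $c_1>0$ such that $\int_Q|z_L|^2\ge c_1$ for all large $L$.

Fix such an $L=L(r)$ for which also $\int_\Sigma|z_L|^2\le(1-r)c_1/4$. If $\varepsilon C_1^2\le(1-r)c_1/4$, then $\mathbb E\mathbf 1_{Q_0}\ge1-r$ implies
$$\int_{Q_0\setminus\Sigma}|z_L|^2\ge(1-r)c_1-\varepsilon C_1^2-\frac{(1-r)c_1}4\ge\frac{(1-r)c_1}2.$$
Interpolating $L^2$ between $L^1$ and $L^q$, we obtain $\mu=\mu(r)>0$, independent of $\varepsilon$, with
$$\int_{Q_0}|z|\ge\int_{Q_0\setminus\Sigma}|z_L|\ge2\mu.$$

The last term in (3.3) is at most $\varepsilon C_1\|1\|_W$, which is at most $\mu$ for small $\varepsilon$. This proves (G) for $\delta=0$. An additional perturbation of L¹ norm at most $\delta$ changes the left-hand side of (G) by at most $2\delta$. □

## 4. Optimality system

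Newton-type methods compute solutions of the optimality system rather than global minimizers. With the constraint $u\in U$, the system of [8, Theorem 3.1] asks for $u\in U$ and $p\in L^\infty(Q;\mathbb C)$ with $|p|\le1$ such that

$$(\mathrm{OS})\qquad\begin{cases}\operatorname{Re}\langle p,S'(u)(\tilde u-u)\rangle_{L^2(Q)}+\alpha\langle u,\tilde u-u\rangle\ge0\quad\text{for all }\tilde u\in U,\\[2pt]\operatorname{Re}\int_Q\overline p\,(S(u)-y^\delta)=\|S(u)-y^\delta\|_{L^1}.\end{cases}$$

Here
$$(S'(u)h)(t)=-i\int_0^te^{-i(t-\tau)H_u}\big(hS(u)(\tau)\big)\,d\tau.$$
In [8], local uniqueness is obtained after smoothing and under a second order condition. For the potential in our model problem, neither is needed.

**Theorem 4.1.** *For every $\mu>0$ there is $\rho>0$ such that the following holds. If (G) is satisfied and $(u,p)$ solves (OS) with $\|u-u^\dagger\|\le\rho$, then the conclusions of Proposition 3.1 hold for $u$. In particular, $u=u^\dagger$ if $\delta=0$ and (3.1) holds.*

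*Proof.* By (2.2) and Proposition 2.3,
$$(S'(u)h-z)(t)=-i\int_0^te^{-i(t-\tau)H_u}(hw-hgy)(\tau)\,d\tau.$$
Hölder's inequality, $|h|\le2M$ and Lemma 2.4 give $\|hw\|_{L^2(Q)}\le C\|h\|^{1-2/q}\|g\|$.

The function $F=hgy$ satisfies $\|F\|_{C^\gamma}\le C\|g\|$ and $\|F(\tau)\|_{L^1(\Omega)}\le C\|h\|\|g\|$. For every interval $I\subset[0,T]$, the spectral theorem and duality with $H^2\subset L^\infty$ yield
$$\Big\|\int_Ie^{i\tau H_u}f\,d\tau\Big\|\le C\|(H_u+M+1)^{-1}f\|\le C\|f\|_{L^1(\Omega)}.$$
Replacing $F$ by a step function on $J$ equal time intervals, we conclude that
$$\|S'(u)h-z\|_{L^1(Q)}\le C\big(\|h\|^{1-2/q}+J^{-\gamma}+J\|h\|\big)\|g\|.$$
Choose first $J$ and then $\rho$ so that the right-hand side is at most $\frac\mu2\|g\|$.

The second relation in (OS), $|p|\le1$ and (G) give $\operatorname{Re}\langle p,z\rangle\ge\mu\|g\|-2\delta$. Taking $\tilde u=u^\dagger$ in the first relation therefore gives
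$$\frac\mu2\|g\|-2\delta\le-\alpha\langle u,h\rangle=-\alpha\|h\|^2-\alpha\langle u^\dagger,h\rangle.$$
This implies (3.2), from which Proposition 3.1 was deduced. □

## 5. Elliptic and parabolic problems

Time-dependent data alone does not explain Theorem 3.2. In this section only, $S(u)$ denotes the solution on the torus of either
$$-\Delta y+uy=f\qquad\text{or}\qquad\partial_ty-\Delta y+uy=f,\quad y(0)=y_0,$$
with smooth real $f$ and $y_0$. The misfit is taken over $\Omega$ or $Q$, respectively.

**Proposition 5.1.** *Let $u^\dagger$ be smooth with $0<u^\dagger<M$ and $y^\dagger=S(u^\dagger)>0$. Let $B\subset\Omega$ be any ball, and set $E=B$ or $E=(0,T)\times B$, respectively. There is a bounded $\xi$ vanishing outside $E$ such that, for the data $y^\dagger+\xi$, the potential $u^\dagger$ is not a local minimizer of $\mathcal J_\alpha$ for any $\alpha\ge0$.*

*Proof.* Let $\mathcal L$ be the differential operator with coefficient $u^\dagger$. Take a real $0\ne\varphi\in C_c^\infty(B)$, and set $h_N=\varphi\cos(Nx_1)$ and $z_N=S'(u^\dagger)h_N$. Then $\mathcal Lz_N=-h_Ny^\dagger$, with $z_N(0)=0$ in the parabolic case.

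For $e_N=N^2z_N+h_Ny^\dagger$ we obtain
$$\mathcal Le_N=NF_1\sin(Nx_1)+F_2\cos(Nx_1),$$
with smooth $F_1,F_2$ independent of $N$. This is $O(N^{-1})$ in $H^{-2}$, uniformly in time. In the parabolic case, $e_N(0)=h_Ny_0$ is also $O(N^{-1})$ in $H^{-1}$. Expansion in eigenfunctions of $-\Delta+u^\dagger$ shows that $e_N\to0$ in $L^2(\Omega)$ or $L^2(Q)$, respectively.

The function $h_Ny^\dagger$ vanishes outside $E$, and its L¹ norm tends to $\frac2\pi\|\varphi y^\dagger\|_{L^1}>0$. Hence $\int_E|z_N|>\int_{E^c}|z_N|$ for some $N$. Change the sign of $h_N$, if necessary, so that $\langle u^\dagger,h_N\rangle\le0$, and put $\xi=z_N\mathbf 1_E$. The right derivative of $\varepsilon\mapsto\mathcal J_\alpha(u^\dagger+\varepsilon h_N)$ at zero is
$$\int_{E^c}|z_N|-\int_E|z_N|+\alpha\langle u^\dagger,h_N\rangle<0.\qquad\square$$

## 6. Conclusion

For the periodic Schrödinger equation under (A1) and (A2), L¹ data fitting with a parameter satisfying (3.1) removes impulsive noise completely. This holds for arbitrary errors on any sufficiently small set and, with high probability, for random errors with centered signs on any fraction $r<1$ of a fine grid. If further noise is present, the convergence rate is that of the problem without outliers. The reason is dispersion: every change of the potential emits a wave of comparable size, and this wave cannot remain in a small set. For the elliptic and parabolic equations, errors over an arbitrarily small ball already destroy exactness.

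Several questions remain open. They include the largest admissible $\eta$, the case in which only $|y|^2$ is measured, and discretizations that preserve Theorem 2.5 uniformly in the mesh size.

## A. Verification of the bilinear estimate

Let $\sigma=0$ if $d\le2$ and $\sigma=s_0^2/4$ if $d=3$. Write $\langle k\rangle=(1+|k|^2)^{1/2}$ and
$$\|F\|_{X(I)}=\Big\|\Big(\int_I|F|^2dt\Big)^{1/2}\Big\|_{L^4(\Omega)}.$$
The first lemma is a short-time form of an estimate used in [3], which goes back to [16].

**Lemma A.1.** *There is $\gamma\in(0,\frac18]$ such that $\|e^{it\Delta}f\|_{X(I)}\le C|I|^\gamma\|f\|_{H^\sigma}$ for all intervals $I\subset[0,T]$.*

*Proof.* By subdivision and translation, we may take $I=[0,\ell]$ with $\ell\le1$. Let $K$ be an integer with $1\le K\le1/\ell$. Let $f_j$ be the part of $f$ with frequencies $jK\le|k|^2<(j+1)K$.

Choose a Schwartz function $\chi$ with compactly supported Fourier transform and $|\chi|\ge1$ on $[0,1]$. For fixed $x$, the functions $\chi(Kt)e^{it\Delta}f_j(x)$ have boundedly overlapping spectra in $t$. Plancherel's theorem and Minkowski's inequality give
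$$\|e^{it\Delta}f\|_{X(I)}^2\le\frac CK\sum_j\sup_t\|e^{it\Delta}f_j\|_{L^4}^2. \tag{A.1}$$

Let $d\le2$ and $m\ne0$. We count the $l\in\mathbb Z^d$ for which both $|l|^2$ and $|l+m|^2$ lie in $[jK,(j+1)K)$. The integer $l\cdot m$ takes at most $K+1$ values, and each value confines $l$ to a point or a line. A line meets the annulus in at most two segments of length at most $\sqrt K$. The count is therefore at most $CK^{3/2}$.

Apply the Cauchy–Schwarz inequality to each Fourier coefficient of $|e^{it\Delta}f_j|^2$ with index $m\neq0$. The coefficient with index zero is a multiple of $\|f_j\|^2$. This gives
$$\|e^{it\Delta}f_j\|_{L^4}^4\le CK^{3/2}\|f_j\|^4.$$
With $K=\lfloor1/\ell\rfloor$, (A.1) proves the claim for $\gamma=1/8$.

For $d=3$, take $K=1$. Every eigenfunction $\phi$ of $-\Delta$ on the three-dimensional torus with eigenvalue $j$ satisfies $\|\phi\|_{L^4}\le C_\varepsilon(1+j)^\varepsilon\|\phi\|$ for all $\varepsilon>0$. This is the discrete restriction estimate for the sphere; see [4]. Hence (A.1) gives
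$$\|e^{it\Delta}f\|_{X(I)}\le C\|f\|_{H^{\sigma/2}}.$$
Minkowski's and Sobolev's inequalities give the second bound $C\ell^{1/2}\|f\|_{H^1}$. Interpolation with weight $\sigma/2$ on the second bound proves the claim for $\gamma=\sigma/4$. □

**Lemma A.2.** *For $\kappa\in\{0,1\}$, $g\in W^{1,\infty}$, $\varphi\in H^{2+2\sigma}$ and intervals $I\subset[0,T]$,*
$$\Big\|\int_Ie^{-it\Delta}\big(\nabla g\cdot\nabla e^{i\kappa t\Delta}\varphi\big)\,dt\Big\|\le C|I|^\gamma\|g\|\,\|\varphi\|_{H^{2+2\sigma}}.$$

*Proof.* Pair the integral with $\psi\in L^2$ and integrate by parts in $x$. By density, it suffices to prove $\|\Phi\|\le C|I|^\gamma\|\varphi\|_{H^{2+2\sigma}}\|\psi\|$ for trigonometric polynomials $\varphi,\psi$, where
$$\begin{aligned}\Phi&=\int_I\operatorname{div}\big(\overline{e^{it\Delta}\psi}\;\nabla e^{i\kappa t\Delta}\varphi\big)\,dt=\sum_{k,l}m_{kl}\,\hat\varphi_k\overline{\hat\psi_l}\,e^{i(k-l)\cdot x},\\m_{kl}&=-\big((k-l)\cdot k\big)\int_Ie^{it(|l|^2-\kappa|k|^2)}dt.\end{aligned}$$
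Evaluating the time integral gives
$$|m_{kl}|\le C|I|^\gamma\,|k-l|\,|k|\,\big\langle|l|^2-\kappa|k|^2\big\rangle^{\gamma-1}.$$
Since $4-4\gamma>d$, we also have
$$\sum_k|k|^{2\gamma}|\hat\varphi_k|\le C\|\varphi\|_{H^2},\qquad\sum_l\langle l\rangle^{2\gamma-2}|\hat\psi_l|\le C\|\psi\|. \tag{A.2}$$

Let $\kappa=0$. Distinguishing $|l|\le|k|$ from $|l|>|k|$, we find
$$|m_{kl}|\le C|I|^\gamma\big(|k|^2\langle l\rangle^{2\gamma-2}+|k|^{2\gamma}\big).$$
The claim follows from (A.2) and Young's convolution inequality.

Let $\kappa=1$. Decompose $\varphi=\sum_j\varphi^j$ and $\psi=\sum_{j'}\psi^{j'}$ according to the shells $2^j\le\langle k\rangle<2^{j+1}$. If $|j-j'|\ge2$, then
$$\big||l|^2-|k|^2\big|\ge\tfrac34\max(\langle k\rangle,\langle l\rangle)^2,$$
so that $|m_{kl}|\le C|I|^\gamma|k|^{2\gamma}$. The sum of all these terms is again controlled by (A.2) and Young's inequality.

If $|j-j'|\le1$, expand the divergence and use $\|\int_IF\overline G\,dt\|\le\|F\|_{X(I)}\|G\|_{X(I)}$. By Lemma A.1, the pair $(j,j')$ contributes at most
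$$C|I|^{2\gamma}2^{j(2+2\sigma)}\|\varphi^j\|\,\|\psi^{j'}\|.$$
Summing with the Cauchy–Schwarz inequality completes the proof. □

*Proof of Lemma 2.2.* Let $y=S(v)$ and $\beta=(1-\Delta)^{-1}(vy)$. We first show that
$$\|\beta\|_{C^1([0,T];H^{2+2\sigma})}\le C. \tag{A.3}$$
For $d\le2$, this follows from (2.1).

For $d=3$, the function $H_vy_0$ is bounded in $H^{s_0}$. By interpolation between $L^2$ and $H^2$, the group $e^{-itH_v}$ is uniformly bounded and strongly continuous on $H^{s_0}$. Hence $y$ is bounded in $C^1([0,T];H^{s_0})$. Write $D_ef=f(\cdot+e)-f$. For $|e|\le1$,
$$\|D_e(vf)\|\le M\|D_ef\|+\|D_ev\|_{L^{3/s_0}}\|f\|_{L^{6/(3-2s_0)}}\le C|e|^{2s_0^2/3}\|f\|_{H^{s_0}}.$$
Here we used Sobolev's inequality for $f$ and interpolated $D_ev$ between $L^2$ and $L^\infty$. Since $2\sigma<2s_0^2/3$, multiplication by $v$ is bounded from $H^{s_0}$ to $H^{2\sigma}$. This proves (A.3).

Now $(i\partial_t+\Delta)(y+\beta)=i\partial_t\beta+\beta$, and therefore
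$$\begin{aligned}y(t)={}&e^{it\Delta}\big(y_0+\beta(0)\big)-i\int_0^te^{i(t-\tau)\Delta}(i\partial_t\beta+\beta)(\tau)\,d\tau\\&-\beta(0)-\int_0^t\partial_t\beta(\tau)\,d\tau.\end{aligned}$$
Apply Lemma A.2 with $\kappa=1$ to the first line and with $\kappa=0$ to the second. For the two integrals, exchange the order of integration and use the interval $I\cap[\tau,T]$. By (A.3), the total is at most $C|I|^\gamma\|g\|$. □

## B. Verification of the concentration estimate

We use the matrix Hoeffding inequality [14, Theorem 1.3], applied to self-adjoint dilations. If $Z_1,\dots,Z_n$ are independent centered matrices with at most $D$ rows and columns and operator norm at most $T/n$, then
$$\mathbb P\Big(\Big\|\sum_\nu Z_\nu\Big\|_{\rm op}\ge\lambda\Big)\le2D\exp\Big(-\frac{\lambda^2n}{8T^2}\Big). \tag{B.1}$$

*Proof of Lemma 3.4. Step 1: reduction to operator bounds.* Treating real and imaginary parts separately, we may assume that $\zeta$ is real. Replace the coefficients $a,b$ of $F$ and $G$ by step functions on $J$ equal intervals of length at most $2\pi$. This changes the integral by at most $CJ^{-\gamma}\|F\|_W\|G\|_W$. Fix $J$ with $CJ^{-\gamma}\le\varepsilon/2$.

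For one such interval $I$, regard $\zeta_I=\zeta\mathbf 1_I$ as a function on $(\mathbb R/2\pi\mathbb Z)\times\Omega$. For bounded $f$ on this torus, define
$$\mathcal T_\kappa(f)=\int_0^{2\pi}e^{-i\kappa t\Delta}f(t)e^{it\Delta}\,dt,\qquad\kappa\in\{0,1\},$$
where $f(t)$ acts by multiplication. Recall that $e^{it\Delta}$ is $2\pi$-periodic.

It suffices to show, for any fixed $\lambda>0$ and large $n$, that each of
$$\Big\|\int_I\zeta\,dt\Big\|_{L^\infty},\qquad\|\mathcal T_0(\zeta_I)\|_{\rm op},\qquad\|\mathcal T_1(\zeta_I)\|_{\rm op}$$
exceeds $\lambda$ with probability at most $n^Ce^{-c(\lambda)n}$. For the first quantity, this follows from (B.1) with $D=1$ and a union bound over the $n^d$ spatial cells.

*Step 2: smoothing.* Let $K=n^2$, and let $f$ be the convolution of $\zeta_I$ with the product Fejér kernel with spectrum in $[-K,K]^{1+d}$. Translation by $e$ changes $\zeta_I$ by at most $Cn|e|$ in $L^1$. Hence
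$$\|f-\zeta_I\|_{L^1}\le CnK^{-1}\log K,\qquad|f-\zeta_I|\le2.$$
With $1/q_1=1/2-1/q_0$, Hölder's inequality and Theorem 2.1 give
$$\|\mathcal T_\kappa(f-\zeta_I)\|_{\rm op}\le C\|f-\zeta_I\|_{L^{q_1}}\to0$$
as $n\to\infty$, uniformly over all realizations. We may thus replace $\zeta_I$ by $f$.

The operator $\mathcal T_\kappa(f)$ is a sum of $n$ independent centered operators, one for each time layer. Each has norm at most $T/n$, because the Fejér kernel is nonnegative and has integral one.

*Step 3: reduction to finite matrices.* In the Fourier basis, the $(k,l)$ entry of $\mathcal T_\kappa(f)$ is a fixed multiple of
$$\hat f\big(|l|^2-\kappa|k|^2,\;k-l\big).$$
For $\kappa=0$, it vanishes unless $|l|^2\le K$ and $|k-l|_\infty\le K$. Thus (B.1) applies with $D\le CK^d$.

For $\kappa=1$, the matrix is infinite but has bandwidth $K$. Partition $\mathbb Z^d$ into cubes $B=k_0+\{0,\dots,K-1\}^d$, and let $P_B$ be the corresponding projections. Since the enlarged cubes have bounded overlap,
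$$\|\mathcal T_1(f)\|_{\rm op}\le3^{d/2}\sup_B\|\mathcal T_1(f)P_B\|_{\rm op}.$$
Each block has at most $CK^d$ rows and columns. Its entry in column $k_0+j$ and row $k_0+j+m$ is a multiple of
$$\hat f\big(-2k_0\cdot m-2j\cdot m-|m|^2,\;m\big).$$
This entry vanishes unless $(m,k_0\cdot m)$ lies in
$$\Gamma=\mathbb Z^{d+1}\cap\big([-K,K]^d\times[-2dK^2,2dK^2]\big).$$

As a function of $f$, the block therefore depends on $k_0$ only through the set
$$\Gamma\cap\{(m,k_0\cdot m):m\in\mathbb Z^d\}.$$
This set is the intersection of $\Gamma$ with its own linear span, and that span is generated by at most $d$ points of $\Gamma$. Hence there are at most $|\Gamma|^d\le n^C$ distinct blocks. Applying (B.1) to each of them and taking a union bound completes the proof. □

## References

[1] C. Bardos, G. Lebeau, and J. Rauch, *Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary*, SIAM J. Control Optim., 30 (1992), pp. 1024–1065.

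[2] L. Baudouin and J.-P. Puel, *Uniqueness and stability in an inverse problem for the Schrödinger equation*, Inverse Problems, 18 (2002), pp. 1537–1554.

[3] J. Bourgain, N. Burq, and M. Zworski, *Control for Schrödinger operators on 2-tori: rough potentials*, J. Eur. Math. Soc., 15 (2013), pp. 1597–1628.

[4] J. Bourgain and C. Demeter, *The proof of the $l^2$ decoupling conjecture*, Ann. of Math., 182 (2015), pp. 351–389.

[5] M. Burger and S. Osher, *Convergence rates of convex variational regularization*, Inverse Problems, 20 (2004), pp. 1411–1421.

[6] N. Burq and H. Zhu, *Observability of Schrödinger propagators on tori in rough settings*, preprint, arXiv:2509.23965.

[7] E. J. Candès and T. Tao, *Decoding by linear programming*, IEEE Trans. Inform. Theory, 51 (2005), pp. 4203–4215.

[8] C. Clason and B. Jin, *A primal-dual semi-smooth Newton method for nonlinear L¹ data fitting problems*, SFB-Report 2010-025, Graz, 2010.

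[9] D. L. Donoho and B. F. Logan, *Signal recovery and the large sieve*, SIAM J. Appl. Math., 52 (1992), pp. 577–591.

[10] T. Hohage and F. Werner, *Convergence rates for inverse problems with impulsive noise*, SIAM J. Numer. Anal., 52 (2014), pp. 1203–1221.

[11] G. Huang, S. Li, and H. Xu, *Adversarial phase retrieval via nonlinear least absolute deviation*, preprint, arXiv:2312.06190.

[12] C. König, F. Werner, and T. Hohage, *Convergence rates for exponentially ill-posed inverse problems with impulsive noise*, SIAM J. Numer. Anal., 54 (2016), pp. 341–360.

[13] W. Rudin, *Trigonometric series with gaps*, J. Math. Mech., 9 (1960), pp. 203–227.

[14] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012), pp. 389–434.

[15] J. Wright and Y. Ma, *Dense error correction via $\ell^1$-minimization*, IEEE Trans. Inform. Theory, 56 (2010), pp. 3540–3560.

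[16] A. Zygmund, *On Fourier coefficients and transforms of functions of two variables*, Studia Math., 50 (1974), pp. 189–201.

[17] *Lossless global endpoint Strichartz estimates on waveguides via subcritical periodic Strichartz estimates*, preprint, arXiv:2612.31158.

[18] *Lossless subcritical decoupling for positively curved hypersurfaces*, preprint, arXiv:2612.48329.
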